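\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}

\title{Sharp Consensus and Cooling Thresholds\\ for Distributed Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak the consensus term and how small the annealing noise may be in the consensus+innovations algorithm for distributed global optimization. With step sizes of order $1/t$, existing theorems require consensus weights $\beta_t$ that decay more slowly than $t^{-1/2}$. For monotone schedules, we show that the threshold for reaching the global minima is $t\beta_t\to\infty$, and that the threshold for reaching the centralized limit law is $t\beta_t/\log\log t\to\infty$. On the scale of the second threshold a different limit law appears. It is explicit, depends on the communication graph, and favors the minimizers at which the local gradients disagree most. We also identify the critical noise amplitudes. The local objectives need only have Lipschitz gradients, and the results cover polynomial step sizes and increasingly sparse communication.
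\end{abstract}

\section{Introduction}
This paper asks how much coupling and how much noise a network of agents needs in order to find a global minimum of a nonconvex function. The question matters whenever data stay on the devices that collect them. Coupling costs communication, and noise costs accuracy.

There are $N\ge2$ agents, linked by a random undirected graph. Agent $n$ knows a function $U_n:\R^d\to\R$, and the common goal is to minimize
\begin{equation}
U(y)=\frac1N\sum_{n=1}^N U_n(y).
\end{equation}
Let $S$ be the set of global minimizers. Swenson, Kar, Poor and Moura \cite{SKPM} proposed the recursion
\begin{equation}\label{eq:alg}
x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n(t)}\big(x_n(t)-x_l(t)\big)-\alpha_t\big(\nabla U_n(x_n(t))+\zeta_n(t)\big)+\gamma_t w_n(t),
\end{equation}
in which $\Omega_n(t)$ is the current neighborhood of agent $n$, $\zeta_n(t)$ is gradient noise, and $w_n(t)$ is Gaussian annealing noise. They take
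\begin{equation}\label{eq:classical}
\alpha_t=\frac{c_\alpha}{t},\qquad \gamma_t=\frac{c_\gamma}{\sqrt{t\log\log t}},
\end{equation}
and $\beta_t=c_\beta t^{-\tau_\beta}$ with $0<\tau_\beta<1/2$. Their main theorem says that if $c_\gamma^2/c_\alpha$ is large enough, then each $x_n(t)$ converges in law to $\pi$, the zero-temperature limit of the Gibbs measures of $U$. Its hypotheses include boundedness of $\nabla U_n-\nabla U$ and a condition forcing $\nabla U$ to be nearly radial at infinity.

Our main contribution is to replace these sufficient conditions on the weights by exact thresholds. Keep \eqref{eq:classical}, and suppose that $\beta_t\le1/N$ is nonincreasing and that $t\beta_t$ is monotone. Let $D_*$ be the largest climb needed to reach some global minimizer from an arbitrary point, and let $E_*\ge D_*$ be the largest climb needed to reach a prescribed one. Let $\bar L^\dagger$ be the pseudoinverse of the mean Laplacian, and put
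\begin{equation}\label{eq:Q}
g(y)=\big(\nabla U_n(y)-\nabla U(y)\big)_{n=1}^N,\qquad Q(y)=\tfrac12\big\langle g(y),(\bar L^\dagger\otimes I_d)\,g(y)\big\rangle .
\end{equation}
Thus $Q$ measures the disagreement of the local gradients as seen through the network. We prove the following.
\begin{enumerate}
\item If $t\beta_t$ is bounded, the agents do not converge to agreement on a global minimizer, except possibly when some point of $S$ is stationary for every $U_n$.
\item If $t\beta_t\to\infty$, however slowly, the agents agree and converge in probability to $S$ when $c_\gamma^2/c_\alpha>2ND_*$. They fail to do so when $c_\gamma^2/c_\alpha<2ND_*$.
\item Suppose also that $c_\gamma^2/c_\alpha>2NE_*$ and $t\beta_t/\log\log t\to b$. If $b=\infty$, the limit law is $\pi$. If $0<b<\infty$, the limit law is proportional to
\[
\exp\Big(\frac{2c_\alpha^2}{c_\gamma^2\,b}\,Q(y)\Big)\,\pi(dy).
\]
If the ratio decreases to $0$ and $\pi$ has support $S$, the agents converge to the maximizers of $Q$ on $S$. The constant $2NE_*$ is sharp as well.
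\end{enumerate}
In particular, the conclusion of \cite{SKPM} holds for every $\tau_\beta\in[0,1)$, and in general it fails at $\tau_\beta=1$. We assume no bound on the gradient dissimilarity, no coercivity of the individual $U_n$, no angle condition, and no nondegeneracy of critical points. The precise statements are Theorems~\ref{th:main} and~\ref{th:sharp}, which close Section~\ref{sec:main}. They also cover step sizes $t^{-a}$ with $1/2<a<1$. They further show that $O(\log^{2+\e}t)$ expected link activations in the first $t$ iterations suffice for convergence to $\pi$, whereas i.i.d.\ graphs use order $t$.

\bigskip
\noindent\textbf{Related Work}.
The closest result after \cite{SKPM} is due to Swenson, Sridhar and Poor \cite{SSP}. On a fixed graph, it replaces bounded dissimilarity by the requirement that every $U_n$ be coercive with $\langle y,\nabla U_n(y)\rangle\ge0$ for large $y$. It keeps the angle condition, the range $\tau_\beta<1/2$, and the cooling constant of \cite{SKPM}. See \cite{SKPM2} for an application, \cite{survey} for a survey, and \cite{games} for a version for aggregative games. The proofs in \cite{SKPM,SSP} show that the disagreement decays polynomially and then apply the theorem of Gelfand and Mitter \cite{GM} to the network average. That route cannot produce a limit other than $\pi$.

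The depths $D_*$ and $E_*$ come from centralized annealing, namely from Hajek \cite{Hajek} and from Holley, Kusuoka and Stroock \cite{HS,HKS}. For diffusions on $\R^d$ see \cite{CHS,Miclo,FT}. Tail bounds for centralized discretizations are proved in \cite{TZ,WZ}. The exponent in our bound \eqref{eq:rate} has the same form as the one in \cite{WZ}, where the selection among minimizers by the local shape of $U$ is also studied. Annealing with an increasing penalty has been analyzed on finite state spaces \cite{RBM}. The view of distributed gradient descent as descent on a penalized function appears in \cite{YLY}, and the use of weakened consensus to influence which minimum is found appears in \cite{WJ}. We take the idea of links that are active with decaying probability from \cite{SJK}.

Our proof treats the whole network as one annealing process in $\R^{Nd}$ with a diverging penalty. We compare the algorithm with a diffusion by means of a feedback control, as in the method of asymptotic coupling \cite{HMS}. We then use the $L^r$ and path arguments of \cite{HS,HKS} and a Lyapunov localization in the spirit of \cite{BBCG}. The main work is to make these estimates uniform in the penalty, which may grow arbitrarily slowly or exponentially fast in the time scale of the diffusion.

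\bigskip
\noindent\textbf{Organization}.
Section~\ref{sec:alg} rewrites the algorithm in terms of a temperature and a coupling strength. Section~\ref{sec:inter} contains the assumptions, the consensus estimates, the comparison with a diffusion, and the estimates on Gibbs measures. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, and $\one\in\R^N$ for the vector of ones. For $x=(x_1,\dots,x_N)\in\R^{Nd}$, let $\bar x=\frac1N\sum_nx_n$ and $\breve x=x-\one\otimes\bar x$. The vector $\breve x$ is the projection of $x$ on $\mathcal C^\perp$, the orthogonal complement of the consensus subspace. This space has dimension $m=(N-1)d$. We use $(y,z)=(\bar x,\breve x)$ as coordinates on $\R^{Nd}$.

For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$ and $\mu(f;B)=\int_Bf\,d\mu$. Relative entropy is denoted by $\KL$. The letter $C$ denotes a finite deterministic constant that may change between occurrences.

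The Laplacian $L$ of a simple undirected graph on $N$ vertices satisfies $L\one=0$ and $0\preceq L\preceq NI$. Its second smallest eigenvalue is $\lambda_2(L)$.

\section{Algorithm}\label{sec:alg}
Let $F(x)=\sum_nU_n(x_n)$, let $L_t$ be the Laplacian at time $t$, and put $M_t=\beta_tL_t\otimes I_d$. Stacking the agents, \eqref{eq:alg} becomes
\begin{equation}\label{eq:vec}
x_{t+1}=(I-M_t)x_t+\xi_t,\qquad \xi_t=-\alpha_t\big(\nabla F(x_t)+\zeta_t\big)+\gamma_tw_t .
\end{equation}
The initial state is deterministic, and the weights are deterministic and positive. We allow the mean of $L_t$ to be $p_t\bar L$ with $p_t\in(0,1]$. The setting of \cite{SKPM} has $p_t=1$. The weights enter through three quantities,
\begin{equation}
s_t=\sum_{k<t}\alpha_k,\qquad T_t=\frac{\gamma_t^2}{2\alpha_t},\qquad \kappa_t=\frac{p_t\beta_t}{\alpha_t},
\end{equation}
which we call the elapsed time, the temperature and the coupling strength. We also set
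\[
b_t=\alpha_t\kappa_t=p_t\beta_t,\qquad A=\bar L\otimes I_d,\qquad q(z)=\tfrac12\langle z,Az\rangle,\qquad V_\kappa(x)=F(x)+\kappa q(z).
\]
The mean of the step \eqref{eq:vec} is then $-\alpha_t\nabla V_{\kappa_t}(x_t)$.

\section{Intermediate Results}\label{sec:inter}
Section~\ref{sec:tech} states the assumptions and two elementary lemmas. Section~\ref{sec:cons} treats consensus. Section~\ref{sec:diff} compares the algorithm with a diffusion, and Section~\ref{sec:gibbs} studies the Gibbs measures of that diffusion.

\subsection{Technical Results}\label{sec:tech}
Let $\cH_t=\sigma(L_k,\zeta_k,w_k:k<t)$ and $\E_t=\E[\,\cdot\mid\cH_t]$.

\begin{assumption}\label{a:lip}
Each $U_n$ is differentiable, and $\nabla U_n$ is $K$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:growth}
$\min U=0$ and $\liminf_{\|y\|\to\infty}\|\nabla U(y)\|/\|y\|>0$.
\end{assumption}
\begin{assumption}\label{a:graph}
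$\E_tL_t=p_t\bar L$, where $p_t\in(0,1]$ and $\bar L$ are deterministic and $\lambda:=\lambda_2(\bar L)>0$.
\end{assumption}
\begin{assumption}\label{a:noise}
$\E_t\zeta_t=0$ and $\E_t\|\zeta_t\|^2\le C(1+\|x_t\|^2)$. The vector $w_t$ is standard Gaussian in $\R^{Nd}$ and independent of $\cH_t$.
\end{assumption}
\begin{assumption}\label{a:weights}
$s_t\to\infty$, $T_t\log s_t\to c\in(0,\infty)$, and
\[
\Sigma_t:=\sum_{k\ge t}\frac{\alpha_k^2}{p_kT_k}<\infty .
\]
For large $t$, $\beta_t\le1/N$ and $0\le1/T_{t+1}-1/T_t\le C\alpha_t/s_t$.
\end{assumption}
\begin{assumption}\label{a:kappa}
$\kappa_t\to\infty$, and $\kappa_t\le\kappa_{t+1}\le(1+C\alpha_t)\kappa_t$ for large $t$.
\end{assumption}

Assumption~\ref{a:weights} implies that $T_t\to0$ and $\alpha_t\to0$.

\begin{remark}\label{rem:schedules}
Assumptions~\ref{a:weights} and~\ref{a:kappa} hold for the following schedules, specified for large $t$.
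\begin{enumerate}
\item[(a)] The weights \eqref{eq:classical} with $p_t=1$, $\beta_t\le1/N$ nonincreasing, and $t\beta_t\uparrow\infty$. Here
\[
c=\frac{c_\gamma^2}{2c_\alpha},\qquad \kappa_tT_t=\frac{c_\gamma^2}{2c_\alpha^2}\,\frac{t\beta_t}{\log\log t}.
\]
The setting of \cite{SKPM} therefore satisfies Assumptions~\ref{a:lip}--\ref{a:kappa}.
\item[(b)] $\alpha_t=c_\alpha t^{-a}$ with $1/2<a<1$, $T_t=c/((1-a)\log t)$, $p_t=1$, and $\beta_t=c_\beta t^{-\tau_\beta}\le1/N$ with $0\le\tau_\beta<a$. Here $s_t$ is of order $t^{1-a}$.
\item[(c)] The weights \eqref{eq:classical} with $\beta_t=1/N$ and $p_t=(\log t)^{1+\e}/t$. Here $\kappa_tT_t\to\infty$, and the expected number of link activations up to time $t$ is $O(\log^{2+\e}t)$.
\end{enumerate}
\end{remark}

For $\kappa\ge1$ define
\[
\Psi_\kappa(x)=1+\|y\|^2+\kappa\|z\|^2,\qquad W_\kappa(x)=NU(y)+\kappa q(z).
\]
We will often use the bound $\|z\|\Psi_\kappa^{1/2}\le\kappa^{-1/2}\Psi_\kappa$.

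\begin{lemma}\label{l:elem}
Let Assumptions~\ref{a:lip}--\ref{a:graph} hold. There is $c_1>0$ such that both $U(y)$ and $\|\nabla U(y)\|^2$ lie between $c_1\|y\|^2-C$ and $C(1+\|y\|^2)$. Moreover,
\begin{equation}\label{eq:taylor}
\Big\|\frac1N\sum_n\nabla U_n(x_n)-\nabla U(y)\Big\|\le K\|z\|,\qquad
\big|F(x)-NU(y)-\langle g(y),z\rangle\big|\le\frac K2\|z\|^2,
\end{equation}
and, uniformly in $\kappa\ge1$,
\begin{equation}\label{eq:VW}
\|\nabla F\|^2\le C\Psi_\kappa,\qquad C^{-1}\Psi_\kappa\le1+W_\kappa\le C\Psi_\kappa,\qquad |V_\kappa-W_\kappa|\le C\kappa^{-1/2}\Psi_\kappa .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\|\nabla U(y)\|\ge c_0\|y\|$ for $\|y\|\ge R_0$. From a point with $\|y\|\ge2R_0$, follow the steepest descent curve at unit speed for time $\|y\|/2$. The value of $U$ drops by at least $c_0\|y\|^2/4$, so $U(y)\ge c_0\|y\|^2/4$. The upper bounds and \eqref{eq:taylor} follow from Assumption~\ref{a:lip}. These estimates, together with $\|g(y)\|\le C(1+\|y\|)$ and $q(z)\ge\lambda\|z\|^2/2$, give \eqref{eq:VW}.
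\end{proof}

In particular, $S$ and all sublevel sets of $U$ are compact.

\begin{lemma}\label{l:step}
Let Assumption~\ref{a:graph} hold and let $\beta_t\le1/N$. If $a$ is $\cH_t$-measurable and $\xi$ is square integrable, then
\[
\E_t\|(I-M_t)a+\xi\|^2\le\|a\|^2-\tfrac12b_t\langle a,Aa\rangle+2\langle a,\E_t\xi\rangle+3\E_t\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
Expand the square and use $\|\xi-M_ta\|^2\le\frac32\|M_ta\|^2+3\|\xi\|^2$, $M_t^2\preceq M_t$, and $\E_tM_t=b_tA$.
\end{proof}

\subsection{Consensus}\label{sec:cons}
The next lemma gives stability and consensus together. This is what removes the need for a dissimilarity condition. Write $\psi_t=\Psi_{\kappa_t}(x_t)$.

\begin{lemma}[Mean-Square Consensus]\label{l:cons}
Let Assumptions~\ref{a:lip}--\ref{a:kappa} hold. For all large $t_0$ and all $t\ge t_0$, we have $\E_{t_0}\psi_t\le C\psi_{t_0}$. Consequently $\sup_t\E\psi_t<\infty$ and $\E\|\breve x_t\|^2=O(1/\kappa_t)$.
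\end{lemma}
\begin{proof}
In this proof $o(1)$ denotes a deterministic null sequence. We have $\E_t\|\xi_t\|^2\le C\alpha_t(\alpha_t\psi_t+T_t)=o(1)\alpha_t\psi_t$. Since $\bar x_{t+1}=\bar x_t+\bar\xi_t$, Taylor's inequality and Lemma~\ref{l:elem} give, for some $c_2>0$,
\begin{equation}\label{eq:Urec}
\E_tU(\bar x_{t+1})\le U(\bar x_t)-\alpha_t\|\nabla U(\bar x_t)\|^2+o(1)\alpha_t\psi_t
\le(1-c_2\alpha_t)U(\bar x_t)+\alpha_t\big(C+o(1)\psi_t\big).
\end{equation}
Since $\breve x_{t+1}=(I-M_t)\breve x_t+\breve\xi_t$, Lemma~\ref{l:step} gives
\[
\E_t\|\breve x_{t+1}\|^2\le(1-\lambda b_t/2)\|\breve x_t\|^2+o(1)\alpha_t\psi_t .
\]
Multiply by $\kappa_{t+1}\le\kappa_t+Cb_t$ and use $\|\breve x_t\|^2\le\psi_t/\kappa_t$ to get
\begin{equation}\label{eq:zrec}
\E_t\,\kappa_{t+1}\|\breve x_{t+1}\|^2\le(1-\lambda b_t/2)\,\kappa_t\|\breve x_t\|^2+o(1)\,b_t\psi_t .
\end{equation}
Here $\lambda b_t\le1$, because $b_tA=\E_tM_t\preceq I$.

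Now $\psi_t\le C(1+U(\bar x_t)+\kappa_t\|\breve x_t\|^2)$. By \eqref{eq:Urec} and \eqref{eq:zrec}, there is a constant $J_0$ with the following property for large $t$. If $\E_{t_0}U(\bar x_t)$ and $\E_{t_0}\kappa_t\|\breve x_t\|^2$ are both at most $J$, where $J\ge J_0$, then the same holds at time $t+1$. Induction proves the first claim. The others follow because every $x_t$ is square integrable.
\end{proof}

\begin{lemma}[Bounded Coupling]\label{l:bounded}
Let Assumptions~\ref{a:lip}--\ref{a:weights} hold. Suppose that $\sup_t\kappa_t<\infty$ and $g_0:=\min_S\|g\|>0$. Then $\dist(x_t,\one\otimes S)$ does not converge to $0$ in probability.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1)$. The constants below do not depend on $\tau$. Let $t$ be large and let $t'=\min\{k:s_k\ge s_t+\tau\}$. Condition on $\cH_t$, on the event that $\|x_t-x^*\|\le\tau^2$ for some $x^*=\one\otimes y^*$ with $y^*\in S$.

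Put $a_k=\E_t\|x_k-x^*\|^2$. Since $M_kx^*=0$, Lemma~\ref{l:step} and the inequality $\sqrt{a_k}\le\tau+a_k/\tau$ give
\[
a_{k+1}\le a_k+C\alpha_k\big(\sqrt{a_k}+a_k+o(1)\big)\le(1+C\alpha_k/\tau)a_k+C\alpha_k\tau .
\]
Hence $a_k\le C\tau^2$ for $t\le k\le t'$.

Now sum the increments $\breve x_{k+1}-\breve x_k$ over $t\le k<t'$. The consensus terms satisfy
\[
\E_t\|M_k\breve x_k\|\le\beta_k\E_t\big[(\operatorname{tr}L_k)\|\breve x_k\|\big]\le Cb_k\tau\le C\alpha_k\tau .
\]
The projection of $\nabla F(x_k)$ on $\mathcal C^\perp$ is within $K\|x_k-x^*\|$ of $g(y^*)$. The noise terms form a martingale whose variance is $o(1)$. Therefore
\[
\E_t\|\breve x_{t'}+\tau g(y^*)\|\le C\tau^2+o(1).
\]
For small $\tau$ and large $t$, Markov's inequality shows that $\|\breve x_{t'}\|\ge\tau g_0/2$ with conditional probability at least $1/2$. Since $\|\breve x_{t'}\|\le\dist(x_{t'},\one\otimes S)$, convergence in probability is impossible.
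\end{proof}

\subsection{Comparison with a Diffusion}\label{sec:diff}
All remaining lemmas are proved under Assumptions~\ref{a:lip}--\ref{a:kappa}. Define $\kappa(s)$ and $1/T(s)$ by linear interpolation of the values $\kappa_t$ and $1/T_t$ at the points $s_t$. For large $s$,
\begin{equation}\label{eq:sched}
0\le\kappa'\le C\kappa,\qquad 0\le(1/T)'\le C/s,\qquad e^{1/T(s)}=s^{1/c+o(1)} .
\end{equation}
Let $\DD_{s',v}$ be the law on $C([s',\infty),\R^{Nd})$ of the solution of
\begin{equation}\label{eq:sde}
dX_s=-\nabla V_{\kappa(s)}(X_s)\,ds+\sqrt{2T(s)}\,dB_s,\qquad X_{s'}=v .
\end{equation}
We use the following standard consequence of Girsanov's theorem.

\begin{lemma}[Proposition 1 in \cite{Lehec}]\label{l:girsanov}
Let $B$ be a Brownian motion on $[0,\infty)$ with respect to some filtration, and let $u$ be progressively measurable. The relative entropy of the law of $B+\int_0^\cdot u_s\,ds$ with respect to Wiener measure is at most $\frac12\E\int_0^\infty\|u_s\|^2ds$.
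\end{lemma}

\begin{lemma}\label{l:shadow}
Let $t_0$ be large, and let $v$ be $\cH_{t_0}$-measurable with $\|v-x_{t_0}\|\le\alpha_{t_0}$. On an extension of the probability space there is a continuous process $(X_s)_{s\ge s_{t_0}}$, started at $v$, such that $\bar X_{s_t}-\bar x_t\to0$ a.s.\ and
\begin{equation}\label{eq:shadow}
\E_{t_0}\sup_{t\ge t_0}\|\bar X_{s_t}-\bar x_t\|^2+\KL\big(\Law(X\mid\cH_{t_0})\,\big\|\,\DD_{s_{t_0},v}\big)\le C\psi_{t_0}\Sigma_{t_0}.
\end{equation}
\end{lemma}
\begin{proof}
Throughout, $\E$ denotes $\E_{t_0}$ and $\psi=\psi_{t_0}$.

\emph{Construction.} By inserting independent Brownian bridges, construct $B$ with $B_{s_{t+1}}-B_{s_t}=\sqrt{\alpha_t}\,w_t$. It is a Brownian motion for the filtration that equals $\cH_t\vee\sigma(B_u:u\le s)$ at times $s\in[s_t,s_{t+1})$. Put $e_t=X_{s_t}-x_t$, and define $X$ on $[s_t,s_{t+1}]$ by the linear equation
\begin{equation}\label{eq:controlled}
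dX_s=-\big(\kappa(s)AX_s+\nabla F(x_t)+\one\otimes\bar e_t\big)ds+\sqrt{2T(s)}\,dB_s .
\end{equation}
It\^o's formula and Lemma~\ref{l:cons} give $\frac d{ds}\E\|\breve X_s\|^2\le-\lambda\kappa\,\E\|\breve X_s\|^2+C\psi$. Since $\kappa'\le C\kappa$ and $\kappa$ is large, it follows that $\kappa(s)\E\|\breve X_s\|^2\le C\psi$. Using $\alpha_t^2\kappa_t\le\alpha_t$ in \eqref{eq:controlled}, we obtain for $s\in[s_t,s_{t+1}]$
\begin{equation}\label{eq:incr}
\E\|\breve X_s-\breve X_{s_t}\|^2\le C\psi\alpha_t,\qquad
\E\|\bar X_s-\bar X_{s_t}\|^2\le C\big(\psi\alpha_t+\E\|e_t\|^2\big).
\end{equation}

\emph{The error recursion.} Subtracting \eqref{eq:vec} from \eqref{eq:controlled} gives
\begin{equation}\label{eq:err}
\bar e_{t+1}=(1-\alpha_t)\bar e_t+\bar\Delta_t,\qquad
\breve e_{t+1}=(I-b_tA)\breve e_t+\breve\Delta_t-AY_t,
\end{equation}
where
\begin{align*}
\Delta_t&=(M_t-b_tA)\breve x_t+\alpha_t\zeta_t+\int_{s_t}^{s_{t+1}}\big(\sqrt{2T(s)}-\sqrt{2T_t}\big)\,dB_s,\\
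Y_t&=\int_{s_t}^{s_{t+1}}\big(\kappa(s)\breve X_s-\kappa_t\breve X_{s_t}\big)\,ds .
\end{align*}
The $\Delta_t$ are martingale differences. The first term of $\Delta_t$ lies in $\mathcal C^\perp$, and $\E_tM_t^2\preceq N\beta_tb_tA$. With Lemma~\ref{l:cons}, \eqref{eq:sched}, \eqref{eq:incr} and $\alpha_t\le\beta_t=b_t/p_t$, this yields
\[
\E\|\bar\Delta_t\|^2\le C\psi\alpha_t^2,\qquad
\E\|\breve\Delta_t\|^2\le C\psi\,\alpha_tb_t/p_t,\qquad
\E\|Y_t\|^2\le C\psi\,\alpha_tb_t^2 .
\]
On $\mathcal C^\perp$ the norm of $I-b_tA$ is $1-\lambda b_t$. Separate $AY_t$ by the inequality $\|a+a'\|^2\le(1+\lambda b_t)\|a\|^2+(1+1/(\lambda b_t))\|a'\|^2$. We find
\[
\E\|\bar e_{t+1}\|^2\le(1-\alpha_t)\E\|\bar e_t\|^2+C\psi\alpha_t^2,\qquad
\E\|\breve e_{t+1}\|^2\le(1-\lambda b_t)\E\|\breve e_t\|^2+C\psi\,\alpha_tb_t/p_t .
\]
Let $\Theta_t=(\E\|\bar e_t\|^2+\E\|\breve e_t\|^2/\kappa_t)/T_t$. Since $\kappa_{t+1}\ge\kappa_t$ and $T_t/T_{t+1}=1+o(\alpha_t)$, there is $c_3>0$ with
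\[
\Theta_{t+1}\le\Theta_t-c_3\frac{\alpha_t}{T_t}\E\|e_t\|^2+C\psi\frac{\alpha_t^2}{p_tT_t}.
\]
Also $\Theta_{t_0}\le\Sigma_{t_0}$. Summing gives
\begin{equation}\label{eq:sumerr}
\sum_{t\ge t_0}\frac{\alpha_t}{T_t}\E\|e_t\|^2\le C\psi\Sigma_{t_0}.
\end{equation}

\emph{The entropy bound.} Equation \eqref{eq:controlled} is \eqref{eq:sde} with the extra drift
\[
u_s=\nabla F(X_s)-\nabla F(x_t)-\one\otimes\bar e_t .
\]
By \eqref{eq:incr} and \eqref{eq:sumerr}, $\E\int\|u_s\|^2/T(s)\,ds\le C\psi\Sigma_{t_0}$. The noise in \eqref{eq:sde} is additive and its coefficients are Lipschitz on bounded time intervals, so its solution is a measurable function of the driving path. The process $X$ is that function applied to $B+\int u_s/\sqrt{2T(s)}\,ds$. Lemma~\ref{l:girsanov} and the data processing inequality give the entropy bound in \eqref{eq:shadow}.

\emph{The averages.} Summation by parts in \eqref{eq:err} gives, for $t\ge j\ge t_0$,
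\[
\|\bar e_t\|\le\|\bar e_j\|\prod_{k=j}^{t-1}(1-\alpha_k)+2\sup_{l\ge j}\Big\|\sum_{k=j}^l\bar\Delta_k\Big\| .
\]
The martingale $\sum_k\bar\Delta_k$ has variance at most $C\psi\Sigma_{t_0}$, so it converges a.s. Letting $t\to\infty$ and then $j\to\infty$ shows that $\bar e_t\to0$ a.s. Doob's inequality with $j=t_0$ completes the proof of \eqref{eq:shadow}.
\end{proof}

\subsection{Gibbs Measures with a Diverging Penalty}\label{sec:gibbs}
We abbreviate $\kappa(s)$, $T(s)$, $V_{\kappa(s)}$, $W_{\kappa(s)}$, $\Psi_{\kappa(s)}$ to $\kappa,T,V,W,\Psi$. Let $\mu=\mu_s$ be the probability measure proportional to $e^{-V/T}dx$, and put $\cE(f)=\mu(\|\nabla f\|^2)$. Let $\cA$ be the class of sums of a constant and a compactly supported $H^1$ function. For a constant $R$ fixed in the next lemma, let
\[
\cZ(y_0,\delta)=\{x:\ \|y-y_0\|<\delta,\ \kappa\|z\|^2<R^2\}.
\]
From here on, $o(1)$ refers to $s\to\infty$ and is uniform in the test function $f$.

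\begin{lemma}\label{l:ibp}
There is $R$ such that, for large $s$ and all $f\in\cA$,
\begin{align}
\mu(f^2\Psi)&\le C\mu\big(f^2;\cZ(0,R)\big)+CT^2\cE(f),\label{eq:lyap}\\
\Big|\mu(f^2q)-\frac{mT}{2\kappa}\mu(f^2)\Big|&\le C\Big(\frac{\sqrt T}{\kappa^{3/2}}+\frac1{\kappa^2}\Big)\big(\mu(f^2)+T^2\cE(f)\big).\label{eq:virial}
\end{align}
\end{lemma}
\begin{proof}
For a Lipschitz vector field $\Xi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\mu\big(f^2(\langle\Xi,\nabla V\rangle-T\operatorname{div}\Xi)\big)=2T\mu\big(f\langle\Xi,\nabla f\rangle\big).
\end{equation}
First take $\Xi=\one\otimes\nabla U(y)+z$. Its divergence is bounded and $\|\Xi\|^2\le C\Psi$. By Lemma~\ref{l:elem}, there is $c_4>0$ with
\[
\langle\Xi,\nabla V\rangle\ge N\|\nabla U(y)\|^2+\lambda\kappa\|z\|^2-C\kappa^{-1/2}\Psi\ge c_4\Psi-C .
\]
Young's inequality in \eqref{eq:ibp} gives $\mu(f^2\Psi)\le C_1\mu(f^2)+CT^2\cE(f)$ for a constant $C_1$. Choose $R^2=2C_1$. Then $C_1\le\Psi/2$ outside $\cZ(0,R)$, and \eqref{eq:lyap} follows.

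Next take $\Xi=z$, and put
\[
J^2=\mu(f^2q),\qquad J_0^2=\frac{mT}{2\kappa}\mu(f^2),\qquad \mathcal N^2=\mu(f^2)+T^2\cE(f).
\]
Identity \eqref{eq:ibp} reads $2\kappa(J^2-J_0^2)=2T\mu(f\langle z,\nabla f\rangle)-\mu(f^2\langle z,\nabla F\rangle)$. By the Cauchy--Schwarz inequality and \eqref{eq:lyap}, $|J^2-J_0^2|\le CJ\mathcal N/\kappa$. Hence
\[
J\le J_0+C\mathcal N/\kappa\le C\big(\sqrt{T/\kappa}+1/\kappa\big)\mathcal N .
\]
Substituting this into the preceding bound gives \eqref{eq:virial}.
\end{proof}

Let $H(y,y')$ be the infimum, over continuous paths from $y$ to $y'$, of the maximum of $U$ along the path. Polygonal paths give the same infimum. Define
\begin{equation}\label{eq:depths}
D_*=\sup_y\inf_{y'\in S}\big(H(y,y')-U(y)\big),\qquad
E_*=\sup_y\sup_{y'\in S}\big(H(y,y')-U(y)\big).
\end{equation}
Both are finite, because steepest descent leads every point into a fixed ball. They coincide when $S$ is connected. Call $y$ \emph{deep} if $H(y,y')\ge U(y)+c/N$ whenever $U(y')<U(y)$. If $c>ND_*$, the only deep points are those of $S$.

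\begin{lemma}\label{l:paths}
(a) Let $\cO\subset\R^d$ be open, let $\ell\ge0$, and suppose that $\overline\cO$ contains no deep point with $U>\ell$. For each $\e>0$ there is $\theta<1$ such that
\begin{equation}\label{eq:hardy}
\mu(f^2V)\le(N\ell+\e)\,\mu(f^2)+s^\theta\cE(f)
\end{equation}
for large $s$ and all $f\in H^1$ with compact support in $\{y\in\cO\}$.

(b) If $c>NE_*$, there is $\theta<1$ such that $\operatorname{Var}_\mu(f)\le s^\theta\cE(f)$ for large $s$ and all $f\in\cA$.
\end{lemma}
\begin{proof}
Fix $y_0,y_1\in\R^d$ and $\eta>0$. We claim that, for every small enough $\delta$, all large $s$, and all $f\in\cA$,
\begin{equation}\label{eq:path}
\mu\big(f^2;\cZ(y_0,\delta)\big)\le e^{(NU(y_1)-NU(y_0)+\eta)/T}\mu\big(f^2;\cZ(y_1,\delta)\big)+e^{(NH(y_0,y_1)-NU(y_0)+\eta)/T}\cE(f).
\end{equation}
Choose a polygonal path $\omega:[0,1]\to\R^d$ from $y_0$ to $y_1$ on which $NU\le NH(y_0,y_1)+\eta/4$. If $\delta$ is small and $s$ is large, then $|F(\omega(\tau)+a,z)-NU(\omega(\tau))|\le\eta/4$ whenever $\|a\|<\delta$ and $\kappa\|z\|^2<R^2$. For smooth $f$,
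\[
f(y_0+a,z)^2\le2f(y_1+a,z)^2+C\int_0^1\|\nabla f(\omega(\tau)+a,z)\|^2d\tau .
\]
The penalty $\kappa q(z)$ is constant along this path. So the density of $\mu$ at $(y_0+a,z)$ is at most $e^{(NU(\omega(\tau))-NU(y_0)+\eta/2)/T}$ times its density at $(\omega(\tau)+a,z)$. Integrate over $(a,z)$ and absorb the constants in $e^{\eta/(4T)}$. This proves \eqref{eq:path} for smooth $f$, and the general case follows by approximation.

(a) Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to $0$ on $\{U\le\ell+\e/(4N)\}$ and to $1$ on $\{U\ge\ell+\e/(2N)\}$. No point $y_0$ of the compact set
\[
\overline\cO\cap\{U\ge\ell+\e/(4N),\ \|y\|\le R\}
\]
is deep. For each such $y_0$ we can therefore choose $y_1$ and $\eta$ so that the first coefficient in \eqref{eq:path} is $o(1)$ and the second is at most a power of $s$ with exponent below $1$. Take a finite subcover and apply \eqref{eq:lyap} to $f\chi$. Since $\cE(f\chi)\le2\cE(f)+C\mu(f^2)$ and $T\to0$, we get
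\[
\mu(f^2\chi^2\Psi)\le o(1)\mu(f^2)+s^{\theta'}\cE(f)\qquad\text{for some }\theta'\in(0,1).
\]
By \eqref{eq:VW}, $V\le N\ell+\e/2+C\chi^2\Psi+\kappa q+o(1)\Psi$. By Lemma~\ref{l:ibp}, the last two terms contribute at most $o(1)(\mu(f^2)+\cE(f))$ to $\mu(f^2V)$. This proves \eqref{eq:hardy}.

(b) Fix $y_1\in S$ and $\eta>0$ with $NE_*+2\eta<c$. Choose $\delta_1$ so that $F$ oscillates by at most $\eta$ on $\cZ(y_1,\delta_1)$ for large $s$. On this set, $e^{-\kappa q/T}dx$ is the product of Lebesgue measure on a fixed ball and a Gaussian measure, with covariance at most $T/(\lambda\kappa)$, restricted to a ball. By the Brascamp--Lieb inequality and tensorization \cite[Ch.~4]{BGL}, its Poincar\'e constant is bounded in $s$. Hence there is a real number $a_f$ with
\[
\mu\big((f-a_f)^2;\cZ(y_1,\delta_1)\big)\le Ce^{\eta/T}\cE(f).
\]
Apply \eqref{eq:path} to $f-a_f$, with $\delta\le\delta_1$, at each $y_0$ with $\|y_0\|\le R$. A finite subcover and \eqref{eq:lyap} give $\mu((f-a_f)^2)\le Ce^{(NE_*+2\eta)/T}\cE(f)$. The claim follows from \eqref{eq:sched}.
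\end{proof}

The last assumption is needed only to identify the limit law. Its first part is Assumption~8 of \cite{SKPM}; sufficient conditions for it are given in \cite{Hwang}.

\begin{assumption}\label{a:limit}
The probability measures $\pi_T\propto e^{-NU(y)/T}dy$ converge weakly to some $\pi$ as $T\to0$. Also $\kappa_tT_t\to\rho\in[0,\infty]$, and if $\rho=0$ then $\kappa_tT_t$ is eventually nonincreasing.
\end{assumption}

With $Q$ as in \eqref{eq:Q}, define
\begin{equation}\label{eq:tilt}
\pi^{(\rho)}(dy)=\frac{e^{Q(y)/\rho}\,\pi(dy)}{\pi(e^{Q/\rho})}\quad(0<\rho\le\infty),\qquad
S_0=\Big\{y\in S:\ Q(y)\ge\max_{\operatorname{supp}\pi}Q\Big\}.
\end{equation}
Note that $\pi^{(\infty)}=\pi$. Let $\bar\mu_s$ be the $y$-marginal of $\mu_s$.

\begin{lemma}\label{l:laplace}
(a) For fixed $a\ge0$, $y_0\in\R^d$ and $\delta>0$,
\[
\mu(\Psi^2;U(y)\ge a)\le e^{-(Na-o(1))/T},\qquad \mu(\cZ(y_0,\delta))\ge e^{-(NU(y_0)+o(1))/T}.
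\]
(b) Let Assumption~\ref{a:limit} hold. If $\rho>0$, then $\bar\mu_s\to\pi^{(\rho)}$ weakly. If $\rho=0$, the $\bar\mu_s$-measure of every neighborhood of $S_0$ tends to $1$.
\end{lemma}
\begin{proof}
(a) Use the variables $(y,\sqrt\kappa z)$. In these variables $W$, $\Psi$ and $\cZ(y_0,\delta)$ do not depend on $s$. The function $W$ is continuous, has minimum $0$, and grows quadratically. Also $|V-W|\le o(1)(1+W)$ by \eqref{eq:VW}. So, for every nonempty open set $G$,
\[
\int_Ge^{-V/T}\ge e^{-(\inf_GW+o(1))/T},\qquad
\int_{W\ge Na}\Psi^2e^{-V/T}\le e^{-(Na-o(1))/T}\int\Psi^2e^{-W}.
\]
In particular the normalizing constant is $e^{o(1)/T}$, and both claims follow.

(b) By \eqref{eq:taylor}, $V$ lies between the two functions $NU(y)+\langle g(y),z\rangle+\kappa_\pm q(z)$, where $\kappa_\pm=\kappa\pm K/\lambda$. For a constant $C_A$ depending only on $A$,
\[
\int_{\mathcal C^\perp}e^{-(\langle g(y),z\rangle+\kappa_\pm q(z))/T}dz=C_A\,(T/\kappa_\pm)^{m/2}\,e^{Q(y)/(\kappa_\pm T)} .
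\]
Since $\kappa_\pm/\kappa\to1$, we obtain, with errors uniform in $y$,
\begin{equation}\label{eq:marginal}
\bar\mu_s(dy)\ \propto\ \exp\Big((1+o(1))\frac{Q(y)}{\kappa T}+o(1)\Big)\,\pi_T(dy).
\end{equation}
For each $\e>0$, both $\bar\mu_s$ and $\pi_T$ give mass $1-o(1)$ to the compact set $\{U\le\e\}$. If $\rho>0$, the exponential factor converges uniformly on this set to $e^{Q/\rho}$, which proves the first claim.

If $\rho=0$, let $Q^*=\max_{\operatorname{supp}\pi}Q$. Then $\liminf\pi_T(Q>Q^*-\e/2)>0$, so \eqref{eq:marginal} gives $\bar\mu_s(Q\le Q^*-\e)\le Ce^{-(\e/2-o(1))/(\kappa T)}\to0$. The compact sets $\{U\le\e,\ Q\ge Q^*-\e\}$ decrease to $S_0$, which proves the second claim.
\end{proof}

\section{Main Results}\label{sec:main}
We first control the law of the diffusion \eqref{eq:sde} relative to $\mu_s$ (Lemma~\ref{l:density}). We then show that the algorithm can be trapped in any sufficiently deep well (Lemma~\ref{l:trap}). The two theorems follow from these lemmas and the results of Section~\ref{sec:inter}. We write $\|h_s\|_r$ for the norm in $L^r(\mu_s)$.

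\begin{lemma}\label{l:density}
Let $\cO$ and $\ell$ be as in Lemma~\ref{l:paths}(a). Start \eqref{eq:sde} at time $s'$ from a law with a bounded density and compact support in $\{y\in\cO\}$. Kill the process when $\bar X$ leaves $\cO$, and let $h_s$ be its density at time $s$ with respect to $\mu_s$.

(a) Let $r\ge2$ and $\e>0$. If $s'$ exceeds a threshold that does not depend on the initial law, then for all $s\ge s'$,
\begin{equation}\label{eq:Lr}
\|h_s\|_r\le\|h_{s'}\|_r\exp\Big(\Big(1-\frac1r\Big)N\ell\Big(\frac1{T(s)}-\frac1{T(s')}\Big)+\frac{\e}{T(s)}\Big).
\end{equation}
(b) If $\cO=\R^d$, $c>NE_*$, Assumption~\ref{a:limit} holds, and $s'$ is large, then $\|h_s-1\|_2\to0$.
\end{lemma}
\begin{proof}
Exhaust $\{y\in\cO\}$ by increasing bounded open sets with smooth boundary, each containing the support of the initial law. We first kill the process on leaving one of these sets. Our upper bounds on $\|h_s\|_r$ will not depend on the set, so they pass to the limit by monotone convergence.

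On such a set, the Lebesgue density $h\mu$ is the bounded weak solution, with values in $H^1_0$, of the Fokker--Planck equation $\partial_s(h\mu)=T\operatorname{div}(\mu\nabla h)$; see \cite[Chs.~III--IV]{LSU}. Put $f=h^{r/2}$ and $I(s)=\mu_s(f^2)$. Testing the equation with $h^{r-1}$ gives, for a.e.\ $s$,
\begin{equation}\label{eq:dI}
\frac{I'}{r-1}=-\frac4rT\cE(f)+\Big(\frac1T\Big)'\mu\big(f^2(V-\mu(V))\big)+\frac{\kappa'}T\mu\big(f^2(q-\mu(q))\big).
\end{equation}
Apply \eqref{eq:virial} both to $f$ and to the constant $1$. The leading terms cancel, so the last term of \eqref{eq:dI} is at most $C\phi\,(I+T^2\cE(f))$, where
\begin{equation}\label{eq:phi}
\phi=\frac{\kappa'}\kappa\Big(\frac1{\sqrt{\kappa T}}+\frac1{\kappa T}\Big),\qquad T\phi\le\frac{C\kappa'}{\kappa^{3/2}}=o(1).
\end{equation}
For the middle term, \eqref{eq:VW} and \eqref{eq:lyap} give $\mu(V)\ge-o(1)\mu(\Psi)\ge-o(1)$. Apply \eqref{eq:hardy} with $\e/4$ in place of $\e$, and note that $(1/T)'s^\theta=o(T)$. For large $s$ we obtain
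\begin{equation}\label{eq:master}
\frac{I'}{r-1}\le-\frac2rT\cE(f)+\Big(\big(N\ell+\tfrac\e2\big)\Big(\frac1T\Big)'+C\phi\Big)I .
\end{equation}

(a) By \eqref{eq:phi} and the monotonicity of $T$, we have $\int_{s'}^s\phi\le C/(T(s)\sqrt{\kappa(s')})$. Drop the first term on the right of \eqref{eq:master} and integrate. For large $s'$ this gives \eqref{eq:Lr}.

(b) We first check that
\begin{equation}\label{eq:phiint}
\int_{s/2}^s\phi\to0 .
\end{equation}
By \eqref{eq:sched}, $T(s/2)/T(s)\to1$. There are three cases.
\begin{itemize}
\item If $\rho=\infty$, the integral is at most $2(\kappa(s/2)T(s))^{-1/2}+(\kappa(s/2)T(s))^{-1}\to0$.
\item If $0<\rho<\infty$, it is at most $C\log(\kappa(s)/\kappa(s/2))\to0$.
\item If $\rho=0$, then $\kappa T$ is a ratio of affine functions on each $[s_t,s_{t+1}]$, so it is eventually nonincreasing. Thus $\kappa'/\kappa\le T(1/T)'\le CT/s$ and $\phi\le C/(s\kappa)$.
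\end{itemize}
This proves \eqref{eq:phiint}.

Now take $r=2$ and $\ell=0$, which is allowed because $c>ND_*$. Since $\mu(h)\le1$, Lemma~\ref{l:paths}(b) gives $T\cE(h)\ge s^{-\theta}(I-1)^+$ for some $\theta\in(0,1)$. For $u\in[s/2,s]$, \eqref{eq:master} then yields
\[
I'(u)\le-s^{-\theta}\big(I(u)-1\big)+C\big(1/s+\phi(u)\big)I(u).
\]
By Gr\"onwall's inequality,
\[
I(s)-1\le C\Big(e^{-s^{1-\theta}/2}I(s/2)+s^{\theta-1}+\int_{s/2}^s\phi\Big).
\]
Part (a) bounds $I(s/2)$ by a power of $s$, so the right side tends to $0$, uniformly in the exhausting set. For the process without killing, $\mu_s(h_s)=1$ and hence $\|h_s-1\|_2^2=I(s)-1$.
\end{proof}

For $y_0\in\R^d$ and $\e>0$, let $\cO(y_0,\e)$ be the connected component of $\{U<U(y_0)+c/N+\e\}$ that contains $y_0$. Its closure is a compact subset of $\cO(y_0,2\e)$.

\begin{lemma}\label{l:trap}
For every $y_0$ and $\e>0$ there are deterministic points $v_{t}\in\R^{Nd}$ and numbers $\eta_t\to0$ such that, on the event $\|x_{t_0}-v_{t_0}\|\le\alpha_{t_0}$,
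\[
\PP\big(\bar x_t\in\cO(y_0,\e)\text{ for all }t\ge t_0\ \big|\ \cH_{t_0}\big)\ge1-\eta_{t_0}.
\]
\end{lemma}
\begin{proof}
Let $\ell=U(y_0)$. If $U$ oscillates by less than $c/N$ on the segment between two deep points, they have the same value, since otherwise the higher one would not be deep. So the deep points in a compact set take only finitely many values. Choose $\e'\in(0,\e/2)$ such that no deep point has value in $(\ell,\ell+2\e']$, and put $\cO=\cO(y_0,\e')$. If $y\in\overline\cO$ and $U(y)>\ell+2\e'$, then
\[
H(y,y_0)<\ell+c/N+2\e'<U(y)+c/N,
\]
so $y$ is not deep. Thus Lemma~\ref{l:density} applies to $\cO$ and $\ell$.

Let $a=\ell+c/N+\e'/2$. Choose $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$ and $\chi=1$ on the compact set $\cO\cap\{U\le a\}$. Choose $\delta$ so that this set contains the ball of radius $\delta$ about $y_0$. Since $N(a-\ell)>c$, we can fix $r\ge2$ and $\eta>0$ with
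\[
c':=(1-1/r)N(a-\ell)-3\eta>c .
\]
Start the diffusion at a large time $s'$ from $\mu_{s'}$ conditioned on $\cZ(y_0,\delta)$. Then $\|h_{s'}\|_r=\mu_{s'}(\cZ(y_0,\delta))^{-(1-1/r)}$. Lemmas~\ref{l:laplace}(a) and~\ref{l:density}(a) give
\[
\|h_s\|_r\le e^{((1-1/r)N\ell+2\eta)/T(s)},\qquad s\ge s'.
\]
The penalty does not enter the drift of $\bar X$. Hence, on $\{y\in\cO\}$, the generator applied to $\chi(y)$ is bounded by $C\Psi$ and vanishes where $U(y)<a$. Dynkin's formula, H\"older's inequality and Lemma~\ref{l:laplace}(a) bound the probability that $\bar X$ ever leaves $\cO$ by
\[
C\int_{s'}^\infty\|h_s\|_r\,\mu_s(\Psi^2;U(y)\ge a)^{1-1/r}\,ds\le C\int_{s'}^\infty e^{-c'/T(s)}\,ds .
\]
This tends to $0$ as $s'\to\infty$, by \eqref{eq:sched}.

Take $s'=s_{t_0}$, and choose $v_{t_0}\in\cZ(y_0,\delta)$ from which the exit probability is at most its average over the initial law. On the event $\|x_{t_0}-v_{t_0}\|\le\alpha_{t_0}$ we have $\psi_{t_0}\le C$. By Lemma~\ref{l:shadow} and Pinsker's inequality, the average of the comparison process stays in $\cO$ with conditional probability $1-o(1)$. The set $\overline\cO$ is at positive distance from the complement of $\cO(y_0,\e)$, so the first term in \eqref{eq:shadow} and Markov's inequality finish the proof.
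\end{proof}

We can now state the main result. Recall that $c=\lim T_t\log s_t$, that $D_*$ and $E_*$ are defined in \eqref{eq:depths}, and that $\pi^{(\rho)}$ and $S_0$ are defined in \eqref{eq:tilt}.

\begin{theorem}\label{th:main}
Let $\{x_t\}$ satisfy \eqref{eq:vec} from any initial state, and let Assumptions~\ref{a:lip}--\ref{a:kappa} hold.
\begin{enumerate}
\item[(i)] If $c>ND_*$, then $\dist(x_t,\one\otimes S)\to0$ in probability. More precisely, $\E\|x_n(t)-\bar x_t\|^2=O(1/\kappa_t)$ for every $n$, and for all $\delta,\e>0$ there is an event $\Gamma$ with $\PP(\Gamma)\ge1-\e$ such that
\begin{equation}\label{eq:rate}
\PP\big(\Gamma\cap\{U(\bar x_t)\ge\delta\}\big)=O\big(s_t^{-N\delta/c+\e}\big).
\end{equation}
\item[(ii)] Let $c>NE_*$ and let Assumption~\ref{a:limit} hold. If $0<\rho\le\infty$, then for every $n$ and every bounded continuous $f$,
\begin{equation}\label{eq:limitlaw}
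\lim_{t\to\infty}\E f(x_n(t))=\pi^{(\rho)}(f).
\end{equation}
If $\rho=0$, then $\dist(x_n(t),S_0)\to0$ in probability for every $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $t_0$ large and let $X$ be the process of Lemma~\ref{l:shadow} with $v=x_{t_0}$. Let $\DD$ be the law of \eqref{eq:sde} started at time $s_{t_0}$ from the law of $x_{t_0}$. Convexity of relative entropy and Lemma~\ref{l:cons} give
\begin{equation}\label{eq:KL}
\KL(\Law(X)\,\|\,\DD)\le C\Sigma_{t_0}.
\end{equation}
In particular, $\Law(X)$ has a density $\Lambda$ with respect to $\DD$. For $s'>s_{t_0}$, the marginal of $\DD$ at time $s'$ has a Lebesgue density $\varphi$. Put
\[
G_J=\{x:\ \|x\|\le J,\ \varphi(x)\le J\}.
\]
Then $\DD(X_{s'}\in G_J)\to1$ as $J\to\infty$. If $c>ND_*$, the Markov property shows that Lemma~\ref{l:density}, with $\cO=\R^d$ and $\ell=0$, applies to $\DD$ conditioned on $\{X_{s'}\in G_J\}$.

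(i) The consensus bound is Lemma~\ref{l:cons}. Choose $\delta'\in(0,\delta)$ and $r\ge2$ with $(1-1/r)N\delta'/c>N\delta/c-\e/2$. Choose $s'$ so large that \eqref{eq:Lr} holds with $c\e/2$ in place of $\e$. Let $\eta>0$ be smaller than the distance between $\{U\le\delta'\}$ and $\{U\ge\delta\}$, and define
\[
\Gamma=\big\{\Lambda(X)\le J,\ \ X_{s'}\in G_J,\ \ \|\bar X_{s_t}-\bar x_t\|\le\eta\text{ for all }t\ge J\big\}.
\]
For large $J$ we have $\PP(\Gamma)\ge1-\e$. For large $t$, H\"older's inequality gives
\[
\PP\big(\Gamma\cap\{U(\bar x_t)\ge\delta\}\big)\le J\,\DD\big(X_{s'}\in G_J,\ U(\bar X_{s_t})\ge\delta'\big)\le J\,\|h_{s_t}\|_r\,\mu_{s_t}\big(U(y)\ge\delta'\big)^{1-1/r}.
\]
Now \eqref{eq:rate} follows from \eqref{eq:Lr}, Lemma~\ref{l:laplace}(a) and \eqref{eq:sched}. Since $\e$ can be taken arbitrarily small, $U(\bar x_t)\to0$ in probability. The sublevel sets of $U$ are compact, so $\dist(\bar x_t,S)\to0$ in probability. Together with consensus, this proves (i).

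(ii) Apply Lemma~\ref{l:density}(b) and let $J\to\infty$. The total variation distance between $\mu_s$ and the marginal of $\DD$ at time $s$ tends to $0$. By Lemmas~\ref{l:cons} and~\ref{l:shadow}, $x_n(t)-\bar X_{s_t}\to0$ in probability. For bounded Lipschitz $f$, \eqref{eq:KL} and Pinsker's inequality therefore give
\[
\limsup_{t\to\infty}\big|\E f(x_n(t))-\bar\mu_{s_t}(f)\big|\le C\sqrt{\Sigma_{t_0}}\,\sup|f| .
\]
The left side does not depend on $t_0$, so it is zero. Lemma~\ref{l:laplace}(b) now gives \eqref{eq:limitlaw} when $\rho>0$. When $\rho=0$, it gives the remaining claim on taking $f=\min\{1,\dist(\cdot,S_0)\}$.
\end{proof}

The thresholds in Theorem~\ref{th:main} cannot be lowered.

\begin{theorem}\label{th:sharp}
Let Assumptions~\ref{a:lip}--\ref{a:weights} hold.
\begin{enumerate}
\item[(i)] Suppose that $\kappa_t$ is bounded and that no point of $S$ is stationary for all the $U_n$. Then $\dist(x_t,\one\otimes S)$ does not converge to $0$ in probability, whatever the value of $c$.
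\item[(ii)] Suppose that Assumption~\ref{a:kappa} holds, that $c<ND_*$, and that $w_t$ is independent of $\cH_t\vee\sigma(L_t,\zeta_t)$. Then there is $\delta>0$ such that, from every initial state,
\[
\liminf_{t\to\infty}\PP\Big(\min_nU(x_n(t))\ge\delta\Big)>0 .
\]
\item[(iii)] Suppose that Assumption~\ref{a:kappa} holds and that $c<NE_*$. Then no probability measure is the limit law of $x_n(t)$ for all starting times and initial states.
\item[(iv)] In the setting of Theorem~\ref{th:main}(ii), suppose that $Q$ is not constant on $\operatorname{supp}\pi$. Then $x_n(t)$ converges in law to $\pi$ if and only if $\rho=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\nabla U=0$ on the compact set $S$, part (i) is Lemma~\ref{l:bounded}.

(ii) There are $y_0$ and $\e>0$ with $H(y_0,y')>U(y_0)+c/N+2\e$ for all $y'\in S$. The closure of $\cO(y_0,\e)$ is then disjoint from $S$, so $U\ge2\delta$ on it for some $\delta>0$. Fix $t_0$ with $\eta_{t_0}<1$ in Lemma~\ref{l:trap}. The independence assumption implies that $x_{t_0}$ has an everywhere positive density, so $\PP(\|x_{t_0}-v_{t_0}\|\le\alpha_{t_0})>0$. With positive probability, $\bar x_t$ therefore remains in $\cO(y_0,\e)$ for all $t\ge t_0$. Lemma~\ref{l:cons} gives the claim.

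(iii) There are $y_0\in\R^d$, $y_1\in S$ and $\e>0$ with $H(y_0,y_1)>U(y_0)+c/N+2\e$. Since $U(y_1)\le U(y_0)$, the sets $\cO(y_0,\e)$ and $\cO(y_1,\e)$ have disjoint closures. Start the algorithm at a late time from each of the two states supplied by Lemma~\ref{l:trap}. By Lemma~\ref{l:cons} and the portmanteau theorem, a common limit law would give mass at least $3/4$ to both closures, which is impossible.

(iv) If $Q$ is not constant on $\operatorname{supp}\pi$, then $\pi^{(\rho)}\ne\pi$ for $0<\rho<\infty$, and $\pi(S_0)<1$. The claim follows from Theorem~\ref{th:main}(ii).
\end{proof}

\begin{remark}
For the weights \eqref{eq:classical}, the critical values of $c_\gamma^2/c_\alpha$ are $2ND_*$ and $2NE_*$. The hypothesis in \cite[Theorem~2]{SKPM} is printed as $c_\gamma^2/c_\alpha>C_0$, where the constant $C_0$ of \cite{GM} depends only on $U$. The averaged annealing noise has covariance $I_d/N$, so this should be read as $c_\gamma^2/c_\alpha>NC_0$. The factor $N$ cannot be omitted: apply Theorem~\ref{th:sharp}(ii) with $U_n=U$, $D_*>0$ and $N$ large.
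\end{remark}

\begin{remark}
Let two agents share a permanent link, and let $d=1$. Let $U$ be even, with $S=\{-1,1\}$, a Lipschitz gradient, and the growth of Assumption~\ref{a:growth}. Take $U_{1,2}(y)=U(y)\pm\frac12(y+1)^2$. Then $\pi$ is uniform on $S$ and $Q(y)=\frac12(y+1)^2$. In Theorem~\ref{th:main}(ii), the limiting mass of the point $1$ is $1/(1+e^{-2/\rho})$ when $\rho>0$, and it is $1$ when $\rho=0$. Weak coupling thus drives the agents away from $-1$, the one global minimizer that is stationary for both of them.
\end{remark}

\section{Conclusions}\label{sec:concl}
Distributed annealing reaches the global minima when the coupling strength $\kappa_t$ diverges and the cooling constant exceeds $ND_*$. When the cooling constant exceeds $NE_*$, the distribution over the minima is governed by the limit of $\kappa_tT_t$. If this limit is infinite, the centralized law is recovered. Otherwise the graph and the splitting of $U$ among the agents remain visible through $Q$. We have not treated the boundary values $c=ND_*$ and $c=NE_*$, or coupling strengths that diverge without being monotone. We also do not know whether the count of $O(\log^{2+\e}t)$ link activations in Remark~\ref{rem:schedules}(c) can be reduced for the weights \eqref{eq:classical}.

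\end{document}
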